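# On Computing the TTM-Chains of HOOI More Cheaply than Any TTM-Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invocation of the HOOI procedure for Tucker decomposition multiplies an $N$-mode tensor by all the factor matrices but one, in each of the $N$ possible ways. The standard device for sharing work among these products is a TTM-tree, and earlier studies search for the best tree. We ask whether the best tree is the best way to obtain the products. If $N\ge3$ and every mode is compressed, it never is. The cost measure is the classical multiplication count, excluding a small preprocessing of the factor matrices.

Part of each product can be recovered from the core tensor. This leads to a scheme, the *comb*, which is found by sorting the modes and is strictly cheaper than every TTM-tree. On cubical tensors, it computes all $N$ products for the price of two, plus one small multiplication. The comb is exactly optimal among entry-by-entry schemes that use fixed recovery positions. It is within a factor $2+1/N$ of any scheme whose steps each read a full fiber. Its largest advantage over the best tree is a factor $(\frac12+o(1))\log_2N$, approached under weak compression. The optimality extends to communication volume on static grids. A variant handles sequential factor updates at no more than $3/2$ times the cost.

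## 1 Introduction

The Tucker decomposition represents a tensor $\mathcal T$ of size $L_1\times\dots\times L_N$ by a core of size $K_1\times\dots\times K_N$ and one factor matrix per mode. The HOOI procedure [2] refines such a decomposition. Most of its work lies in $N$ chains of tensor-times-matrix (TTM) multiplications, the $n$th of which skips mode $n$.

Chakaravarthy et al. [1] study the schemes that reorder these multiplications and reuse their results. Such a scheme is a *TTM-tree*, and they show how to find the cheapest one. A tree exploits what the chains have in common on the way from the input. However, the chains are also related at their ends: one more multiplication takes each of them to the same core. Our objective is to determine how much this second relation is worth.

### Prior Work

*Optimal trees.* Computing the chains separately takes $N(N-1)$ TTMs. Kaya and Uçar [3] reduced the count to about $N\log_2N$ using balanced trees. The dynamic program of [1] minimizes the number of floating point operations over all TTM-trees in time $O(4^N)$. For the closely related class of dimension trees, Kaya and Robert [4] gave an $O(3^N)$ algorithm and proved that the optimization is NP-hard. Trees remain the standard method, including in randomized Tucker algorithms [7].

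*Mode ordering.* For a single chain, the best order of the modes can be found by sorting; see Ballard, Klinvex and Kolda [6].

### Our Contributions

We assume throughout that $N\ge3$ and $K_n<L_n$ for all $n$. Costs refer to one invocation of HOOI under classical matrix multiplication. They exclude $O(L_nK_n^2)$ operations of preprocessing per factor matrix. Except in the last item, all chains use the old factor matrices, as in [1].

- **Optimal schedules.** We allow a scheme to choose, entry by entry, what to compute, and to solve the TTM equations backwards for a fixed set of positions in each mode. We find the minimum cost in closed form. It is attained by the comb, which takes $O(N\log N)$ time to plan and is strictly cheaper than every TTM-tree (Theorem 3.2 and Corollary 3.3).
- **The loss incurred by trees.** The worst-case ratio between the best tree and the comb is $(\frac12+o(1))\log_2N$ (Theorem 3.4).
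- **Arbitrary bases.** If each step may read a full fiber in any basis, the further gain is at most a factor $2+1/N$ (Theorem 3.5).
- **Communication.** On a static grid, a comb minimizes any given nonnegative combination of load and volume, over the schedules of the first item (Corollary 4.1).
- **Sequential updates.** When each new factor is used immediately, as in [2], a variant of the comb costs at most $3/2$ times as much. On cubical tensors it is still strictly cheaper than every tree (Theorem 3.6).

### Related Work

The relation between the chains and the core is classical. It is the usual way of obtaining the core in HOOI, and it underlies the tangent space decomposition of Koch and Lubich [11]. We are not aware of its earlier use for shortening the chains.

Our cost formula turns out to be related to *conservative $k$-of-$n$ testing* with $k=2$, studied by Hellerstein, Özkan and Sellie [12]. They deduce from a lemma of Boros and Ünlüyurt [13] that sorting gives an optimal testing strategy. The sorting rule and the idea of counting failed tests are taken from that literature.

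Ma and Solomonik save work in two other ways: by approximating the products [9], and by sharing tree nodes across invocations in CP decomposition [8]. Al Daas et al. [10] prove communication lower bounds for a single chain. These settings are outside our model.

## 2 Tucker Decomposition

### 2.1 Preliminaries

Write $[N]=\{1,\dots,N\}$ and $h_n=K_n/L_n$, and let $|\mathcal X|$ be the number of entries of a tensor $\mathcal X$. The factor matrix $\mathbf F_n$ has size $L_n\times K_n$ and full column rank.

*TTM.* A mode-$n$ fiber is a vector obtained by fixing all indices except the $n$th. Multiplying along mode $n$ replaces each such fiber $x$ by $\mathbf F_n^Tx$. Each output entry takes $L_n$ multiplications. TTMs along different modes commute, so we may write $\mathcal T[S]$ for the result of multiplying $\mathcal T$ along all modes in $S$. We set
$$\mathcal Z_n=\mathcal T\big[[N]\setminus\{n\}\big],\qquad \mathcal G=\mathcal T\big[[N]\big].$$
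A tensor is *cubical* if all $L_n=L$ and all $K_n=K$. We then write $h=K/L$.

*HOOI.* The new $n$th factor consists of the leading $K_n$ left singular vectors of the matrix of mode-$n$ fibers of $\mathcal Z_n$. The task studied in [1], and here, is to compute $\mathcal Z_1,\dots,\mathcal Z_N$.

### 2.2 Recovering Slices from the Core

Choose a set $\Pi_n\subset[L_n]$ of $K_n$ *pivots* such that the corresponding rows of $\mathbf F_n$ form an invertible matrix $\mathbf P_n$. Let $\mathbf Q_n$ consist of the remaining rows. Split a fiber $x$ into its pivot part $x'$ and its non-pivot part $x''$. If $y=\mathbf F_n^Tx$, then
$$x'=\mathbf R_n\binom{y}{x''},\qquad\text{where}\quad \mathbf R_n=\mathbf P_n^{-T}\,[\,\mathbf I\;\;-\mathbf Q_n^T\,].$$
The matrix $\mathbf R_n$ has size $K_n\times L_n$, so applying it costs as much as an ordinary TTM. Finding $\Pi_n$ and $\mathbf R_n$ by elimination takes $O(L_nK_n^2)$ operations.

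Multiplying $\mathcal Z_n$ along mode $n$ gives $\mathcal G$. Hence the pivot slices of $\mathcal Z_n$ can be recovered from $\mathcal G$ and the non-pivot slices. Once the core is known, the $n$th chain needs to carry only $L_n-K_n$ of its $L_n$ slices.

## 3 Computational Load

We first define a class of schemes that contains all TTM-trees. We then construct an optimal member of the class and compare it with trees.

### 3.1 Schedules and Cost

An *entry* is a tuple $v=(v_1,\dots,v_N)$ in which each $v_n$ is either a *raw* index from $[L_n]$ or one of $K_n$ *compressed* indices. If $S(v)$ is its set of compressed modes, then $v$ names an element of $\mathcal T[S(v)]$. Initially, only the entries of $\mathcal T$ are known.

A *step along mode $n$* derives an entry $v$ from $L_n$ known entries that agree with $v$ outside mode $n$. There are two kinds.

- In a *forward step*, $v_n$ is compressed, and the operands have the $L_n$ raw indices in mode $n$.
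- In a *recovery step*, $v_n\in\Pi_n$, and the operands have the compressed indices and the non-pivot raw indices in mode $n$.

A *schedule* is a sequence of steps that derives all entries of $\mathcal Z_1,\dots,\mathcal Z_N$. Repeated derivations are allowed. Each step along mode $n$ has a price $c_n\ge0$, and the *cost* of a schedule is the sum of the prices. The choice $c_n=L_n$ gives the *computational load* of [1]. Other prices arise in Section 4.

*Cubes.* Our main tool is to restrict a schedule to Boolean cubes. Fix a tuple $i$ of raw indices and a tuple $k$ of compressed indices. For $S\subseteq[N]$, let $v_S$ agree with $k$ on $S$ and with $i$ elsewhere. These $2^N$ entries form the *cube* $(i,k)$. Define
$$\Phi(i)=\{n: i_n\notin\Pi_n\}.$$

Suppose that $v_S$ is derived, with $S\ne\emptyset$, and consider the first step that derives it. Let $n$ be the mode of this step.

- If it is a forward step, then $v_{S\setminus\{n\}}$ is an operand.
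- If it is a recovery step, then $v_{S\cup\{n\}}$ is an operand, and $n\notin\Phi(i)$.

Join $S$ to this operand by an edge labeled $n$. Operands are known earlier, so the edges form a tree rooted at $\emptyset$, which we call the *cube tree*. It contains every set $[N]\setminus\{n\}$, and its edges correspond to distinct steps. On a path leaving the root, a mode of $\Phi(i)$ can be added but never removed.

### 3.2 Prior Schemes

A TTM-tree [1] has a root, internal nodes labeled by modes, and leaves $1,\dots,N$. The internal nodes on the path to leaf $n$ carry each mode other than $n$ exactly once, and do not carry $n$. Each internal node multiplies its parent's output along its own label. A node labeled $n$ with output $\mathcal T[S]$ costs $c_n|\mathcal T[S]|$.

Thus a TTM-tree is a schedule with forward steps only. Let $\mathsf{tree}^*$ be the minimum cost of a TTM-tree. The next lemma shows that working entry by entry gains nothing by itself.

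**Lemma 3.1.** *Every schedule with forward steps only costs at least $\mathsf{tree}^*$.*

*Proof.* There are $|\mathcal T||\mathcal G|$ cubes, and an entry of $\mathcal T[S]$ lies in a fraction $1/|\mathcal T[S]|$ of them. Spread the price of each step evenly over the cubes containing the derived entry. In any cube tree, the paths to the sets $[N]\setminus\{n\}$ form a TTM-tree. So each cube receives at least $\mathsf{tree}^*/(|\mathcal T||\mathcal G|)$. ∎

### 3.3 Constructing Optimal Schedules

Put $\rho_n=c_n/(h_n^{-1}-1)$. For the load, this is $K_n/(1-h_n)$. From now on, number the modes so that
$$\rho_1\le\rho_2\le\dots\le\rho_N,$$
and let $m$ be a mode of maximum price. The *comb* has three parts.

1. **Spine.** Multiply $\mathcal T$ along the modes other than $m$, in increasing order, obtaining $\mathcal Z_m$. Then multiply along $m$, obtaining $\mathcal G$.
2. **Teeth.** For each $n\ne m$, take the spine tensor just before its multiplication along $n$, and keep only its non-pivot slices in mode $n$. Multiply these along the remaining modes other than $n$, in increasing order. The result is the non-pivot part of $\mathcal Z_n$.
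3. **Recovery.** For each $n\ne m$, obtain the pivot part of $\mathcal Z_n$ from $\mathcal G$ and tooth $n$, using $\mathbf R_n$.

Every operation here is a TTM on a dense subtensor. To state the cost, define
$$\sigma_j=\sum_{n<j}(h_n^{-1}-1),\qquad A_j=(1+\sigma_j)\prod_{n>j}h_n^{-1},$$
$$\Lambda=|\mathcal G|\Big(\sum_{j}c_jA_j+\sum_{j\ne m}c_j\Big).\tag{1}$$
Since $A_j\ge1$, we have
$$\Lambda\ge2|\mathcal G|\sum_{j\ne m}c_j.\tag{2}$$

**Theorem 3.2.** *For any prices $c_n\ge0$ and any fixed pivot sets, every schedule costs at least $\Lambda$, and the comb costs exactly $\Lambda$.*

*Proof.* We rewrite $\Lambda$ as a sum over cubes, and then distribute the cost of a schedule among the cubes.

*Rewriting the formula.* The number of tuples $i$ for which $\Phi(i)$ contains $j$ and at most one smaller mode is
$$(1+\sigma_j)\prod_{n<j}K_n\cdot(L_j-K_j)\cdot\prod_{n>j}L_n=|\mathcal G|A_j(h_j^{-1}-1).$$
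Of these, $|\mathcal G|(h_j^{-1}-1)$ have $\Phi(i)=\{j\}$. Let $\phi_1(i)<\phi_2(i)$ be the two smallest elements of $\Phi(i)$, when they exist. Since $\rho_j(h_j^{-1}-1)=c_j$, formula (1) becomes
$$\Lambda=|\mathcal G|\Big(2\sum_jc_j-c_m\Big)+\sum_{i:\,|\Phi(i)|\ge2}\big(\rho_{\phi_1(i)}+\rho_{\phi_2(i)}\big).\tag{3}$$

*Charging.* Consider a step along mode $n$ that derives $v$.

- The step has *type I* if all raw indices of $v$ are pivots. It charges $c_n/|\mathcal G|$ to each cube that contains $v$ and has $\Phi=\emptyset$. There are $|\mathcal G|$ such cubes.
- The step has *type II* if it is a forward step and $v$ has a non-pivot raw index. It charges $\rho_n/|\mathcal G|$ to each cube that contains $v$ and has $\Phi\cap S(v)=\{n\}$. There are $|\mathcal G|(h_n^{-1}-1)$ such cubes, and all of them have $|\Phi|\ge2$.

In both cases the charges add up to $c_n$. Any other step charges nothing.

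*Cubes with $\Phi=\emptyset$.* All edges of the cube tree have type I. Every mode labels at least one edge. Suppose that two modes $a$ and $b$ label exactly one edge each. Deleting these two edges leaves three components, and $S\cap\{a,b\}$ is constant on each component.

Let $c$ be a third mode. The vertices $\emptyset$, $[N]\setminus\{a\}$, $[N]\setminus\{b\}$ and $[N]\setminus\{c\}$ give four different values of $S\cap\{a,b\}$, a contradiction. So all modes, with at most one exception, label at least two edges. The cube therefore receives at least $(2\sum_jc_j-c_m)/|\mathcal G|$. There are $|\mathcal G|^2$ such cubes, which yields the first term of (3).

*Cubes with $|\Phi|\ge2$.* Take $a\in\Phi$ and follow the path to $[N]\setminus\{a\}$. This path never adds $a$, because it could not remove it. Let $b\ne a$ be the first mode of $\Phi$ that it adds. The corresponding step is a forward step, and its entry has a non-pivot raw index in mode $a$. So the step has type II and charges $\rho_b/|\mathcal G|$ to the cube.

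The same argument, applied to the path to $[N]\setminus\{b\}$, gives a charging step along some $b'\in\Phi\setminus\{b\}$. Hence the cube receives at least $(\rho_{\phi_1}+\rho_{\phi_2})/|\mathcal G|$. Each tuple $i$ belongs to $|\mathcal G|$ cubes, which yields the second term of (3).

*Cost of the comb.* The spine has $|\mathcal G|$ steps of type I along each mode. The recovery has $|\mathcal G|$ more along each mode other than $m$. These cost exactly the first term of (3), and all remaining steps have type II.

Consider a cube with $|\Phi|\ge2$, and let $n=\min(\Phi\setminus\{m\})$. The spine charges the cube once, along $n$. A tooth $n'$ can charge the cube only if $n'\in\Phi$ and no mode preceding $n'$ on the spine lies in $\Phi$. This forces $n'=n$. Tooth $n$ charges the cube once, along $\min(\Phi\setminus\{n\})$. Whether or not $\phi_1=m$, these two modes are $\phi_1$ and $\phi_2$. So the steps of type II cost exactly the second term of (3). ∎

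**Corollary 3.3.** *If all prices are positive, then $\Lambda<\mathsf{tree}^*$. In particular, the comb has strictly smaller load than every TTM-tree.*

*Proof.* Apply the charging to a TTM-tree. It suffices to find a cube with $|\Phi|=2$ that is charged three times. A cube with $\Phi=\{a,b\}$ is charged once by each node that is labeled $a$ or $b$ and has no proper ancestor with either label.

Take a deepest node with at least two children. Each of its child subtrees has one leaf; let $a$ and $b$ be two of these leaves. The node labeled $b$ on the path to leaf $a$ is a charging node. It is not on the path to leaf $b$, so the only leaf beneath it is $a$. By symmetry, there is a charging node whose only leaf is $b$. The path to any third leaf contains a third charging node. ∎

*Cubical tensors.* With $c_n=L$, we have
$$L|\mathcal G|A_j=K|\mathcal T|\big((j-1)h^{j-2}-(j-2)h^{j-1}\big).$$
Summing in (1) gives
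$$\Lambda=K|\mathcal T|\,\big(2(1+h+\dots+h^{N-2})+h^{N-1}\big).\tag{4}$$
A single chain costs $K|\mathcal T|(1+h+\dots+h^{N-2})$. So all $N$ chains together cost as much as two chains and the multiplication that produces the core.

**Remarks.** Formula (3) explains the connection with [12]. View a random index tuple as an item that fails test $n$ when $i_n$ is not a pivot. The comb works on the item until it has seen two failures.

Our analysis is in exact arithmetic. If $\mathbf F_n$ has orthonormal columns, the algorithm of Gu and Eisenstat [14] finds pivots for which all entries of $\mathbf Q_n\mathbf P_n^{-1}$ have magnitude at most $2$. Then $\|\mathbf P_n^{-1}\|_2=\|\mathbf F_n\mathbf P_n^{-1}\|_2=O(L_n)$, and so $\|\mathbf R_n\|_2=O(L_n)$. No output of the comb passes through more than one recovery.

### 3.4 The Loss Incurred by Trees

We next determine how far $\mathsf{tree}^*$ can be from $\Lambda$. For the upper bound, we imitate the comb by a tree in which weakly compressed modes share a tooth.

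**Theorem 3.4.** *For all dimension lengths and all positive prices,*
$$\mathsf{tree}^*\le\Big(\tfrac12\log_2N+O\big(\sqrt{\log N}\big)\Big)\Lambda .$$
*For the load on cubical tensors with $N$ fixed, $\liminf_{h\to1}\mathsf{tree}^*/\Lambda\ge N\log_2N/(2N-1)$.*

*Proof.* We begin with the lower bound, which is a Kraft-type argument. In a TTM-tree, let $d_n$ be the number of nodes labeled $n$. No such node lies on the path to leaf $n$, so every subtree hanging off this path must contain one.

If the nodes on the path have $r_1,r_2,\dots$ children, then
$$d_n\ge\sum_t(r_t-1)\ge\log_2\prod_tr_t .$$
Thus $2^{-d_n}$ is at most the probability that a descent through uniformly random children ends at leaf $n$. It follows that $\sum_n2^{-d_n}\le1$, and by convexity $\sum_nd_n\ge N\log_2N$. Every internal node costs at least $L|\mathcal G|$, whereas $\Lambda/(L|\mathcal G|)\to2N-1$ as $h\to1$.

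For the upper bound, fix $0<\epsilon\le1$ and give mode $n$ the weight $\ln h_n^{-1}$. Split $1,\dots,N$ greedily into consecutive blocks $B_1,\dots,B_r$, extending a block as long as its weight stays at most $\epsilon$. Each block is a singleton or has weight at most $\epsilon$. Any two adjacent blocks have total weight above $\epsilon$.

Build a tree as follows.

- A trunk multiplies along the modes of $B_1,\dots,B_{r-1}$ in order.
- For each $t$, a branch leaves the trunk after $B_1,\dots,B_{t-1}$ and multiplies along $B_{t+1},\dots,B_r$ in order. Its output is $\mathcal T[[N]\setminus B_t]$.
- Below the branch, the leaves of $B_t$ are produced recursively: split the current set of modes in two, and multiply along each part to serve the other. All splits are balanced, except that the block containing $m$ first splits off $\{m\}$.

Let $j\in B_u$ and $E_j=\prod_{n>j}h_n^{-1}$. We bound the output sizes of the nodes labeled $j$, in units of $|\mathcal G|$. The trunk contributes at most $E_j$. A branch $t<u$ contributes
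$$E_j\prod_{n\in B_t}h_n^{-1}\le E_j\Big(\mathrm e+\sum_{n\in B_t}(h_n^{-1}-1)\Big),$$
as is seen by treating singletons and other blocks separately.

The total weight of $B_1,\dots,B_{u-1}$ is at most $\sigma_j$, so $u-1\le1+2\sigma_j/\epsilon$. The trunk and the branches therefore contribute at most
$$E_j\big(1+\sigma_j+\mathrm e(1+2\sigma_j/\epsilon)\big)\le(1+2\mathrm e/\epsilon)A_j .$$

The recursive part has nodes labeled $j$ only if $B_u$ is not a singleton, and then each has size at most $\mathrm e^\epsilon$. There is at most one such node if $j=m$, and there are at most $1+\lceil\log_2N\rceil$ otherwise. Using $A_j\ge1$, the tree costs at most
$$|\mathcal G|\Big((1+\mathrm e+2\mathrm e/\epsilon)\sum_jc_jA_j+\mathrm e^\epsilon\lceil\log_2N\rceil\sum_{j\ne m}c_j\Big).$$
By (1) and (2), this is at most $\big(1+\mathrm e+2\mathrm e/\epsilon+\frac12\mathrm e^\epsilon\lceil\log_2N\rceil\big)\Lambda$. Take $\epsilon=1/\sqrt{\log_2N}$. ∎

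### 3.5 Arbitrary Pivots and Bases

A scheme could use different pivots on different fibers, or pass through other bases. We show that this freedom is worth little more than a factor of two at best.

For each mode, allow any finite set of *symbols*, each carrying a vector in $\mathbb R^{L_n}$. The set includes the raw indices, which carry the unit vectors, and the compressed indices, which carry the columns of $\mathbf F_n$. An entry is now a tuple of symbols. Its value is the contraction of $\mathcal T$ with the corresponding vectors.

A step along mode $n$, of price $c_n$, derives an entry from any $L_n$ known entries that agree with it outside mode $n$ and whose mode-$n$ vectors form a basis. We call the resulting schemes *general schedules*.

**Theorem 3.5.** *Every general schedule costs at least $\Lambda/(2+1/N)$.*

*Proof.* Let the cost be $C$, and let $c_{\min}$ be the least price. At least $N|\mathcal G|$ entries are derived, so $C\ge N|\mathcal G|c_{\min}$. Append forward steps that derive $\mathcal G$, at cost $|\mathcal G|c_{\min}$. Let $s_n$ be the number of steps along mode $n$ in the extended schedule.

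Fix $j$, and put
$$\kappa=\prod_{n\ge j}K_n,\qquad\lambda=\prod_{n\ge j}L_n,\qquad D=(1+\sigma_j)\prod_{n<j}K_n .$$
We claim that
$$\sum_{n\ge j}s_n(h_n^{-1}-1)\ge D(\lambda-\kappa).\tag{5}$$

To prove the claim, we attach a subspace to each symbol. For $n<j$, take the span of the symbol's vector. For $n\ge j$, work in $\mathbb R^{K_nL_n}$. Give each compressed symbol $L_n$ vectors and each other symbol $K_n$ vectors, all in general position, and take their spans. The subspaces of any $L_n$ distinct symbols then span $\mathbb R^{K_nL_n}$, and so do those of the $K_n$ compressed symbols.

Let $U(v)$ be the tensor product of the subspaces of the symbols of $v$. In every step, $U(v)$ lies in the sum of the subspaces of the operands. Moreover, $\dim U(v)=\kappa/\eta(v)$, where $\eta(v)$ is the product of $h_n$ over the modes $n\ge j$ in which $v$ is compressed.

Let $\kappa/\lambda\le\tau<1$. Call a step *crossing* if it is along a mode $n\ge j$, derives an entry $v$ compressed in that mode, and satisfies
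$$\eta(v)\le\tau<\eta(v)/h_n .$$
If a non-crossing step derives an entry with $\eta\le\tau$, then all its operands have $\eta\le\tau$. The input entries have $\eta=1$. By induction, the subspace of every known entry with $\eta\le\tau$ lies in the sum of the subspaces derived by crossing steps.

This applies to all entries of $\mathcal G,\mathcal Z_1,\dots,\mathcal Z_{j-1}$, since they have $\eta=\kappa/\lambda$. In the first $j-1$ modes, their vectors span a space of dimension $D$. To see this, extend the columns of each $\mathbf F_n$ to a basis, and count the basis tensors that use at most one of the added vectors. The subspaces of these entries therefore span dimension $D\kappa\lambda$. Consequently,
$$\sum_{\text{crossing steps}}1/\eta(v)\ge D\lambda .$$
Integrate this over $\tau\in[\kappa/\lambda,1)$. A step along mode $n\ge j$ contributes at most $h_n^{-1}-1$ to the left side, which proves (5).

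It remains to combine these inequalities. Define $\gamma(i)=\rho_{\phi_2(i)}$ if $|\Phi(i)|\ge2$, $\gamma(i)=\rho_n$ if $\Phi(i)=\{n\}$, and $\gamma(i)=0$ if $\Phi(i)=\emptyset$. The right side of (5) counts the tuples $i$ for which $\Phi(i)$ has at most one mode below $j$ and at least one mode $\ge j$. Multiply (5) by $\rho_j-\rho_{j-1}\ge0$, where $\rho_0=0$, and sum over $j$. This gives
$$C+|\mathcal G|c_{\min}\ge\sum_i\gamma(i).$$
The tuples with $|\Phi(i)|=1$ contribute $|\mathcal G|\sum_nc_n$ to the last sum. So (3) gives $\Lambda+|\mathcal G|c_m\le2\sum_i\gamma(i)$. Hence $\Lambda\le2C+|\mathcal G|c_{\min}\le(2+1/N)C$. ∎

### 3.6 Sequential Updates

In the original HOOI [2], the tensor $\mathcal Z_n$ is formed with the new factors of all modes updated before $n$. The comb adapts to this setting because the current core can be maintained along the way. Let $m'$ be the largest mode other than $m$.

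**Theorem 3.6.** *Suppose that mode $m$ is updated first, followed by the other modes in decreasing order. A sequential invocation, including the new core, can be performed at cost*
$$\Lambda+|\mathcal G|\sum_{j\ne m,m'}c_j\le\tfrac32\Lambda .$$
*For the load on cubical tensors, this is strictly less than $\mathsf{tree}^*+L|\mathcal G|$, the cost of the best tree together with the new core.*

*Proof.* Run the spine with the old factors as far as $\mathcal Z_m$, and update mode $m$. Multiply the preceding spine tensor along $m$ by the new factor. This gives $\mathcal Z_{m'}$. Update mode $m'$, and multiply $\mathcal Z_{m'}$ by the new factor to obtain the current core.

Now process the remaining modes $n$ in decreasing order. Tooth $n$ starts from a tensor that has been multiplied along exactly the modes due to be updated after $n$. Its remaining modes have all been updated. Running the tooth with their new factors therefore gives the non-pivot slices of the required $\mathcal Z_n$.

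The current core equals this $\mathcal Z_n$ multiplied along $n$ by the old factor. So the old matrix $\mathbf R_n$ recovers the pivot slices. Update mode $n$, and multiply $\mathcal Z_n$ by the new factor to refresh the core.

Computing $\mathcal Z_{m'}$ costs $c_m|\mathcal G|/h_{m'}$, which equals the cost of tooth $m'$ plus the last spine multiplication in the comb. Compared with the comb, we thus omit the recovery along $m'$ and add one core computation along each $n\ne m$. This proves the formula, and (2) gives the inequality.

For cubical tensors, a node at depth $d$ of a TTM-tree costs $K|\mathcal T|h^{d-1}$ and has at most $N-d$ leaves beneath it. So the number $t_d$ of internal nodes at depth $d$ satisfies
$$t_d\ge\lceil N/(N-d)\rceil,\qquad1\le d\le N-1.\tag{6}$$
In particular, $t_d\ge2$ and $t_{N-1}\ge N$. Comparing with (4), the saving is at least $K|\mathcal T|(N-2)(h^{N-2}-h^{N-1})>0$. ∎

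On cubical tensors, the sequential cost is $(3N-3+o(1))L|\mathcal G|$ as $h\to1$. So an advantage of order $\log N$ over trees persists. We do not claim that this variant is optimal, or that it beats every tree on non-cubical tensors.

## 4 Communication Volume

We use the distributed setup of [1, 5]. The processors form a static grid $q_1\times\dots\times q_N$ with $q_n\le K_n$. Tensors are distributed in blocks, and the factor matrices are replicated. A TTM along mode $n$ ends with a reduce-scatter among $q_n$ processors, which moves $q_n-1$ words per output entry.

Store each entry where the grid places it in the full tensor $\mathcal T[S]$. The operands and the result of a recovery step then lie on one grid line in direction $n$. So a recovery step moves $q_n-1$ words, just as a forward step does. Volume is therefore a cost in the sense of Section 3.1, and Theorem 3.2 and Corollary 3.3 give the following.

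**Corollary 4.1.** *Fix a static grid and weights $\alpha,\beta\ge0$. The comb for the prices $c_n=\alpha L_n+\beta(q_n-1)$ minimizes $\alpha\cdot\text{load}+\beta\cdot\text{volume}$ over all schedules of Section 3.1. If $\alpha>0$, it is strictly better than every TTM-tree on that grid.*

In [1], the tree is chosen first and the grids afterwards. Formula (1) allows the schedule and a static grid to be optimized together, with one sort per candidate grid. The corollary concerns totals; balancing the teeth also requires the pivots to be spread evenly over the blocks. It does not cover dynamic gridding.

## 5 Evaluation

We compare exact loads on cubical tensors, using compression ratios from the benchmark of [1]. These are operation counts, and we have not measured running times.

For $N=4$ and $N=5$, the balanced tree meets (6), with level counts $(2,2,4)$ and $(2,2,3,5)$. For $N=6$, it has counts $(2,2,2,4,6)$. This is also optimal: $t_3=2$ forces $t_4\ge4$, and an extra node at depth $3$ costs more than one at depth $4$. The table gives loads in units of $K|\mathcal T|$. The sequential columns include the new core.

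| $N$ | $h$ | Best tree | Comb | Saving | Tree, sequential | Comb, sequential | Saving |
|---|---|---|---|---|---|---|---|
| 4 | 0.8 | 6.160 | 5.392 | 12.5% | 6.672 | 6.416 | 3.8% |
| 4 | 0.5 | 4.000 | 3.625 | 9.4% | 4.125 | 3.875 | 6.1% |
| 4 | 0.2 | 2.560 | 2.488 | 2.8% | 2.568 | 2.504 | 2.5% |
| 5 | 0.8 | 8.080 | 6.314 | 21.9% | 8.490 | 7.542 | 11.2% |
| 5 | 0.5 | 4.375 | 3.813 | 12.9% | 4.438 | 4.000 | 9.9% |
| 5 | 0.2 | 2.560 | 2.498 | 2.4% | 2.562 | 2.502 | 2.3% |
| 6 | 0.8 | 9.386 | 7.051 | 24.9% | 9.713 | 8.362 | 13.9% |
| 6 | 0.5 | 4.375 | 3.906 | 10.7% | 4.406 | 4.031 | 8.5% |
| 6 | 0.2 | 2.522 | 2.500 | 0.9% | 2.522 | 2.501 | 0.8% |

The saving is appreciable under mild compression. Under strong compression it is small, because two passes over the input dominate both schemes.

## 6 Conclusions

We showed that recovering slices from the core lowers the load of the HOOI chains below that of every TTM-tree, by a factor of up to about $\frac12\log_2N$. It also simplifies the planning problem, since the search over trees is replaced by a sort and a closed formula.

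Our lower bounds apply to steps that read full fibers. They do not address fast matrix multiplication or structured factorizations of the factor matrices. It remains open whether $\Lambda$ is the exact optimum for general schedules, and what the optimum becomes under dynamic gridding or when work is shared across sequential invocations.
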